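\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{assn}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmrk}{Remark}
\newtheorem{thm}{Theorem}

\begin{document}
\begin{frontmatter}
\title{Learning a ReLU Layer From Its Outputs Under an Unknown Symmetric Input Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of learning a layer of $m$ ReLU gates from its outputs alone, when its $r$-dimensional inputs are hidden and their distribution is unknown. The object to be learned is the column space of the weight matrix. We give a polynomial-time algorithm for randomly perturbed weights and any parity symmetric input distribution that has finite variance and whose planar marginals are spread around the origin. The algorithm succeeds at the smallest meaningful width, $m=r+1$, where even an unrelated weight matrix can fit the data perfectly. From width $2r+1$ onwards it tolerates symmetric pre-activation noise of unknown distribution. At the same width, if there is no noise and the input distribution has a log-concave component, it recovers the column space exactly from polynomially many samples. We show that the factor $2$ is optimal: at width $(2-c)r$, exact recovery needs exponentially many samples even for Gaussian inputs. The method uses the activation pattern as an observable odd function of the hidden input.
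\end{abstract}
\end{frontmatter}

\section{Introduction}

The work of Mazumdar and Rawat \cite{MR} was among the first to ask what can be learned about a ReLU layer by watching only its outputs. In the simplest form of the question, one sees samples $x=\max(Wz,0)$ and never sees $z$. The goal is the column space of $W$, since a change of basis in $W$ can be absorbed into $z$. Without the gates, principal component analysis would solve the problem. With them, about half of the coordinates are erased, and which ones are erased depends on their values.

The same question has since been studied as the learning of one-layer generative models \cite{WDS}, as ReLU matrix decomposition \cite{Saul,Seraghiti,GPS}, and as matrix completion with ReLU sampling \cite{Liu}. Heuristics do well on it. However, the efficient learning guarantees that we know of assume Gaussian inputs, and it has not been known how wide the layer must be when the input distribution is unknown.

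We take our starting point from a supervised algorithm, the Neuro-Tron of Karmakar, Mukherjee and Papamarkou \cite{KMP}, which builds on an identity of Goel, Klivans and Meka \cite{GKM}. A ReLU gate is the sum of a linear function and an even function. Neuro-Tron multiplies the output residual by a linear function of the input, and under a parity symmetric distribution the even part then averages to zero. This cancellation needs only that the multiplier be odd. In our problem no linear function of the input is available, but one odd function is visible in every sample: the pattern of active and inactive gates.

\subsection{Related work}

Earlier results fall into three groups. Firstly, there are results on learning the layer. The estimator of \cite{MR} maximizes a likelihood derived from a random bias vector. It comes with an approximation guarantee, but no efficient way of computing it is known \cite{Liu}. Wu, Dimakis and Sanghavi \cite{WDS} efficiently estimate $WW^\top$ for arbitrary weights and nonnegative biases when $z$ is standard Gaussian. They read angles between rows from Gaussian orthant probabilities, and their sample size grows with the required accuracy.

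Secondly, there are results on matrix recovery. Decomposition algorithms were proposed in \cite{Saul,Seraghiti}, and convergence to stationary points was proved in \cite{GPS}. Liu et al.\ \cite{Liu} proved uniqueness and local strong convexity for $m\times m$ positive semidefinite matrices. They verified their assumptions for Gaussian factors of rank $r\le\frac12\log m$, and asked for a theory that matches the much better behavior seen in experiments. The consistency results of \cite{BC} require every entry to have a chance of being observed, which rules out ReLU sampling.

Thirdly, there are results on factor analysis with self-masked variables. In \cite{SBJ} the model is Gaussian, and $r$ of the variables must be free of self-masking. In our problem every variable is censored.

Several of our ingredients have precedents. Input symmetry was used for supervised learning in \cite{GKM,DG,GKLW,KMP}, and noise symmetry for censored regression in \cite{Powell}. Correlating a Gaussian signal with its sign goes back to Bussgang \cite{Bussgang}. Removing a diagonal noise term with $2r+1$ variables is classical in uncensored factor analysis \cite{AR,Madansky}. Completion by gluing overlapping blocks appears in \cite{BY,PBN,Liu}. Our local iteration is a Gauss--Newton method of variable projection type \cite{GP}, and Lemma~\ref{lem:sphere} is a discrete form of a classical fact about odd functions on the sphere; compare \cite{Dyson}.

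\subsection{Summary of results and outline}

Our main result (Theorem~\ref{thm:main}) concerns arbitrary weights that have been slightly perturbed at random, as in smoothed analysis \cite{ST}. It shows that one polynomial-time algorithm
\begin{enumerate}
\item[(i)] learns the column space at every width $m\ge r+1$,
\item[(ii)] does so under unknown symmetric noise at every width $m\ge 2r+1$, and
\item[(iii)] recovers it exactly from a fixed noiseless sample of polynomial size at every width $m\ge2r+1$.
\end{enumerate}
In all three cases the input distribution is unknown and may be heavy-tailed. To our knowledge, these are the first efficient guarantees for this problem that do not rely on a known form of the input distribution.

The width in (i) cannot be reduced, since for $m\le r$ the column space is all of $\R^m$. The width in (iii) is optimal up to a lower-order term (Proposition~\ref{prop:exact}). We also show that (i) cannot be obtained merely by finding weights that fit the data (Proposition~\ref{prop:fit}).

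\paragraph{Outline of the paper}
Section~\ref{sec:setup} defines the model and the algorithm. Section~\ref{sec:bounds} states the main theorem, sketches its proof and establishes the lower bounds. Section~\ref{sec:conc} lists the questions that remain. The theorem is proved in \ref{app:main}, using lemmas that are proved in \ref{app:first}, \ref{app:gap} and \ref{app:rec}.

\section{Mathematical setup}\label{sec:setup}

Let $\sigma(u)=\max(u,0)$, applied coordinatewise, and let $[m]=\{1,\dots,m\}$. Throughout, $m>r\ge3$, and a single number $K\ge1$ bounds all the constants in the model.

\begin{dfn}[Smoothed ReLU layer with hidden input]\label{def:layer}
Fix vectors $\bar w_1,\dots,\bar w_m\in\R^r$ of norm at most $1$ and a number $\tau\in[1/K,1]$. The weight matrix $W\in\R^{m\times r}$ is drawn once, with independent rows $w_i\sim\mathcal N(\bar w_i,\tau^2I)$. The learner then receives independent copies $x^1,\dots,x^n$ of
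\[
x=\sigma(Wz+e).
\]
Here $z\sim\nu$ and the noise coordinates $e_1,\dots,e_m$ are mutually independent. Their laws are unknown and are fixed before $W$ is drawn. The target is $L=\col(W)$.
\end{dfn}

\begin{assn}[Parity symmetry]\label{a:sym}
The vectors $z$ and $-z$ have the same law, and $\nu(\{0\})=0$. For each $i$, the variables $e_i$ and $-e_i$ have the same law.
\end{assn}

\begin{assn}[Finite variance]\label{a:mom}
We have $\E\norm z^2\le K$ and $\E e_i^2\le K$ for each $i$.
\end{assn}

\begin{assn}[Spread around the origin]\label{a:spread}
The law of each two-dimensional orthogonal projection of $z$ is at least $1/K$ times Lebesgue measure on the centered disc of radius $1/K$. Also, $\Pr(|e_i|\le u)\ge u/K$ for each $i$ and all $u\in[0,1]$.
\end{assn}

The choice $e=0$ meets all the conditions on the noise. The next assumption is used only for exact recovery.

\begin{assn}[Log-concave component]\label{a:lc}
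There is a symmetric log-concave probability measure $\mu$, with covariance between $I/K$ and $KI$, such that $\nu\ge\mu/K$.
\end{assn}

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\lambda_r(A)$ for the $r$-th largest singular value of $A$, taken to be zero if $A$ has fewer than $r$ rows. A subscript $\Omega\subseteq[m]$ restricts a vector, a subspace, or the rows of a matrix to the coordinates in $\Omega$. For $r$-dimensional subspaces of $\R^m$, with orthogonal projectors denoted by $P$, put
\[
d(L',L'')=\norm{P_{L'}-P_{L''}},\qquad
\kappa_\Omega(L')=\min\{\norm{y_\Omega}:y\in L',\ \norm y=1\}.
\]
We use the standard fact that, for subspaces of equal dimension, $d(L',L'')$ is the largest distance from a unit vector of $L'$ to $L''$. A matrix $H\in\R^{m\times m}$ is \emph{tangent at} $L'$ if $H=(I-P_{L'})HP_{L'}$.

Given a failure probability $\delta$, we call a quantity \emph{polynomial} if it is at most $(mK/\delta)^c$ for an absolute constant $c$. We call it \emph{inverse polynomial} if its reciprocal is polynomial. Running times count arithmetic operations, with singular value decompositions and least squares as primitives.

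\begin{algorithm}[t]
\caption{Learning a ReLU layer from its outputs}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} Outputs $x^1,\dots,x^n$, dimension $r$, clipping level $R$, threshold $\rho$
\item[] \textbf{Stage 1}
\STATE Let $\Omega_j=\{i:x_i^j>0\}$, and let $s^j\in\{\pm1\}^m$ equal $+1$ exactly on $\Omega_j$
\STATE Clip the entries of $x^j$ to $[0,R]$ to get $\tilde x^j$, and form $\hat C=\frac2n\sum_j\tilde x^j(s^j)^\top$
\IF{$m\ge2r+1$}
\STATE For each $k$, take fixed disjoint sets $I_k,J_k\subseteq[m]\setminus\{k\}$ of size $r$, and replace $\hat C_{kk}$ by $\hat C_{kJ_k}(\hat C_{I_kJ_k})^{-1}\hat C_{I_kk}$
\ENDIF
\STATE Let $L_0$ be the span of the top $r$ left singular vectors of the resulting matrix
\item[] \textbf{Stage 2}
\STATE Let $\mathcal J=\{j:\kappa_{\Omega_j}(L_0)\ge2\rho\}$, and rescale $x^j$ to unit norm for $j\in\mathcal J$
\FOR{$t=0,1,2,\dots$}
\STATE For $j\in\mathcal J$, let $\hat y^j$ minimize $\norm{(x^j-y)_{\Omega_j}}$ over $y\in L_t$
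\STATE Let $\hat H$ minimize $\sum_{j\in\mathcal J}\dist\big((x^j-H\hat y^j)_{\Omega_j},(L_t)_{\Omega_j}\big)^2$ over $H$ tangent at $L_t$
\STATE $L_{t+1}=(I+\hat H)L_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the learning procedure. Both minimizations in its second stage are linear least squares problems. Stage 1 and each round of Stage 2 therefore take $\mathrm{poly}(m,n)$ time.

\section{Probabilistic recovery guarantees}\label{sec:bounds}

\subsection{The main theorem}

\begin{thm}[Recovery as a function of the width]\label{thm:main}
Consider a layer as in Definition~\ref{def:layer} that satisfies Assumptions~\ref{a:sym}--\ref{a:spread}, and let $\epsilon,\delta\in(0,1)$. There is a polynomial quantity $\Lambda$ such that each of the following holds with probability at least $1-\delta$ over the weights and the sample.
\begin{enumerate}
\item Suppose that $m\ge r+1$ and $e=0$. If $n\ge\Lambda/\epsilon^2$, then Stage 1 returns $L_0$ with $d(L_0,L)\le\epsilon$. This remains true if an adversary inspects the sample and replaces up to a fraction $\epsilon^2/\Lambda$ of it.
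\item Suppose that $m\ge2r+1$. Then the conclusion of Case 1 holds in the presence of the noise $e$.
\item Suppose that $m\ge2r+1$, that $e=0$, that no sample is replaced, and that Assumption~\ref{a:lc} holds. If $n\ge\Lambda$, then
\[
d(L_t,L)\le4^{-2^t}\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
The parameters $R$ and $\rho$ depend only on $m$, $K$, $\delta$ and, in Cases 1 and 2, on $\epsilon$.
\end{thm}

\begin{rmrk}
We make three comments on the scope of the theorem.
\begin{enumerate}
\item Every symmetric isotropic log-concave $\nu$ meets all four assumptions with $K=O(r)$, by fact (F2) in \ref{app:gap}. The lower bounds in Assumptions~\ref{a:spread} and~\ref{a:lc} survive mixing. Thus all but an inverse polynomial fraction of $\nu$ may be an arbitrary symmetric law with polynomial variance and no atom at the origin.
\item The noise in Case 2 need not be small, and its law may differ from gate to gate. The error tends to zero with $n$ while the width stays fixed.
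\item In Case 3 the sample size does not depend on the accuracy. Once $L$ is known, every output with at least $r$ active gates almost surely determines its pre-activation $Wz$. An output with fewer active gates does not determine it even when $W$ is given. So the algorithm completes every column of the data matrix that can be completed.
\end{enumerate}
\end{rmrk}

\subsection{Sketch of the proof of the main theorem}

The following identity is the unsupervised counterpart of the one used in \cite{GKM,KMP}. Write $y=Wz+e$. Since $z\neq0$ almost surely, Fubini's theorem shows that, for almost every $W$, almost surely no coordinate of $y$ vanishes. The activation pattern is then $s=\sign(y)$.

\begin{lemma}[Correlation with the activation pattern]\label{lem:id}
Let $\Gamma\in\R^{m\times r}$ have rows $g_j=\E[z\sign(w_j^\top z+e_j)]$. Under Assumptions~\ref{a:sym} and~\ref{a:mom},
\[
C:=2\,\E[xs^\top]=W\Gamma^\top+\diag\big(\E[e_1s_1],\dots,\E[e_ms_m]\big).
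\]
\end{lemma}

\begin{proof}
We have $2x_i=y_i+|y_i|$. Negating $(z,e)$ preserves its law and negates $|y_i|s_j$, so $\E[|y_i|s_j]=0$. Hence $C_{ij}=w_i^\top g_j+\E[e_is_j]$. The last term vanishes for $i\ne j$, because $e_i$ has mean zero and is independent of $s_j$.
\end{proof}

The matrix $\Gamma$ depends on the unknown distributions, but it does not affect the column space as long as it has full rank. The projection of $g_j$ on any direction increases strictly as $w_j$ moves in that direction. The perturbation of the weights therefore makes $\Gamma$ well conditioned, which gives Cases 1 and 2.

For Case 3 we must show that no small motion of $L$ keeps fitting the data. This reduces to showing that a vector which agrees with some member of $L$ on every likely active set belongs to $L$. Here parity enters a second time. If $m=2r+1$, exactly one of $z$ and $-z$ activates at least $r+1$ gates. We map a two-dimensional sphere into the input space by a random odd map, and color each point according to whether it has this property. Some boundary curve between the colors passes through a pair of antipodal points. Along that curve, successive active sets share $r$ gates, so the member of $L$ cannot change. The active sets at the two antipodal points together cover all the gates.

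\subsection{The case of spherically symmetric input data}

For spherically symmetric inputs, the perturbation of the weights is not needed in Case 1. Let $e=0$, and let $W$ be any matrix with nonzero rows. Rotational invariance gives $g_j=\E|z_1|\cdot w_j/\norm{w_j}$, whatever the law of $\norm z$. Hence
\[
\lambda_r(C)\ge\frac{\E|z_1|\;\lambda_r(W)^2}{\max_j\norm{w_j}} .
\]
By \eqref{eq:est} and \eqref{eq:wedin} below, Stage 1 without the diagonal replacement then learns $\col(W)$ for every well-conditioned $W$.

\subsection{Optimality of the width for exact recovery}

\begin{prop}\label{prop:exact}
Let $r<m<2r$, $\bar w_i=0$ for all $i$, $e=0$ and $\nu=\mathcal N(0,I)$. Any measurable function $F$ of the sample $X=(x^1,\dots,x^n)$ satisfies
\[
\Pr\big(F(X)=L\big)\le n\exp\left(-\frac{(2r-m)^2}{2m}\right).
\]
\end{prop}

\begin{proof}
For each $j$, the number $|\Omega_j|$ is binomial with parameters $m$ and $1/2$. By Hoeffding's inequality, the right-hand side bounds the probability that some $|\Omega_j|$ exceeds $r$. It remains to show that $F(X)=L$ has probability zero on the complementary event.

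Let $\pi$ be the sum, over all $|\Omega|\le r$, of the Lebesgue measures on the coordinate subspaces $\R^\Omega$, with a unit mass at the origin for $\Omega=\emptyset$. For almost every $W$, the Gaussian vector $W_\Omega z$ is nondegenerate whenever $|\Omega|\le r$. So, given $W$, the law of $X$ restricted to this event is absolutely continuous with respect to $\pi^n$. For each fixed $X$ we have $\Pr_W(\col(W)=F(X))=0$, because $r<m$. By Fubini's theorem, for almost every $W$ the set $\{X:F(X)=\col(W)\}$ is $\pi^n$-null.
\end{proof}

The proposition covers limits of iterative methods, and it covers randomized methods by conditioning on their coins. Exact recovery with constant probability from polynomially many samples therefore requires $m\ge2r-O(\sqrt{r\log r})$, while Theorem~\ref{thm:main} achieves it at $m=2r+1$.

\subsection{Why fitting the data is not enough at small width}

The methods of \cite{Saul,Seraghiti,GPS} look for a rank-$r$ matrix whose positive part matches the data. At width $r+1$, such a fit need not say anything about $L$.

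\begin{prop}\label{prop:fit}
Let $m=r+1$, $\bar w_i=0$ for all $i$, $e=0$ and $\nu(\{0\})=0$. Let $W'$ be an independent copy of $W$. With probability at least $1-2n(3/4)^m$, every $x^j$ equals $\sigma(W'v)$ for some $v\in\R^r$.
\end{prop}

\begin{proof}
We may write $\col(W')=c^\perp$, where $c$ is a uniformly random unit vector. For a given sample $x$, the signs of the coordinates of $c$ and of $Wz$ are independent and uniform. So, except with probability $2(3/4)^m$, the vector $c$ takes both signs on the inactive coordinates of $x$. There is then a vector $u\ge0$, supported on those coordinates, with $c^\top u=c^\top x$. It satisfies $x-u\in\col(W')$ and $\sigma(x-u)=x$. A union bound finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

Parity symmetry makes a smoothed ReLU layer learnable from its outputs, without knowledge of the input distribution, as soon as the layer has more gates than inputs. Exact recovery from polynomially many samples becomes possible when it has twice as many.

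Three questions remain. Firstly, we have not optimized our polynomials, and their degrees are large. In particular, the results do not cover the square matrices of \cite{Liu}. Secondly, our layers have no biases, and a negative bias destroys the oddness of the activation pattern. Thirdly, we do not know whether the perturbation of the weights can be dropped for all symmetric log-concave inputs.

\begin{thebibliography}{99}
\bibitem{AR} T.~W. Anderson, H.~Rubin, Statistical inference in factor analysis, Proc. Third Berkeley Symposium, vol.~5, 1956.
\bibitem{BC} S.~Bhattacharya, S.~Chatterjee, Matrix completion with data-dependent missingness probabilities, IEEE Trans. Inf. Theory 68 (2022).
\bibitem{BY} W.~E. Bishop, B.~M. Yu, Deterministic symmetric positive semidefinite matrix completion, NeurIPS, 2014.
\bibitem{Bussgang} J.~J. Bussgang, Crosscorrelation functions of amplitude-distorted Gaussian signals, MIT RLE Technical Report 216, 1952.
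\bibitem{Caf} L.~A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, Comm. Math. Phys. 214 (2000).
\bibitem{DG} S.~S. Du, S.~Goel, Improved learning of one-hidden-layer convolutional neural networks with overlaps, arXiv:1805.07798.
\bibitem{Dyson} F.~J. Dyson, Continuous functions defined on spheres, Ann. of Math. 54 (1951).
\bibitem{FGP} M.~Fathi, N.~Gozlan, M.~Prod'homme, A proof of the Caffarelli contraction theorem via entropic regularization, Calc. Var. Partial Differential Equations 59 (2020).
\bibitem{GKLW} R.~Ge, R.~Kuditipudi, Z.~Li, X.~Wang, Learning two-layer neural networks with symmetric inputs, ICLR, 2019.
\bibitem{GPS} N.~Gillis, M.~Porcelli, G.~Seraghiti, An extrapolated and provably convergent algorithm for nonlinear matrix decomposition with the ReLU function, arXiv:2503.23832.
\bibitem{GKM} S.~Goel, A.~Klivans, R.~Meka, Learning one convolutional layer with overlapping patches, ICML, 2018.
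\bibitem{GP} G.~H. Golub, V.~Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, SIAM J. Numer. Anal. 10 (1973).
\bibitem{KMP} S.~Karmakar, A.~Mukherjee, T.~Papamarkou, Depth-2 neural networks under a data-poisoning attack, arXiv:2005.01699.
\bibitem{Liu} H.~Liu, P.~Wang, L.~Huang, Q.~Qu, L.~Balzano, Symmetric matrix completion with ReLU sampling, ICML, 2024.
\bibitem{LV} L.~Lov\'asz, S.~Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007).
\bibitem{Madansky} A.~Madansky, Instrumental variables in factor analysis, Psychometrika 29 (1964).
\bibitem{MR} A.~Mazumdar, A.~S. Rawat, Representation learning and recovery in the ReLU model, arXiv:1803.04304.
\bibitem{PBN} D.~L. Pimentel-Alarc\'on, N.~Boston, R.~D. Nowak, A characterization of deterministic sampling patterns for low-rank matrix completion, IEEE J. Sel. Top. Signal Process. 10 (2016).
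\bibitem{Powell} J.~L. Powell, Symmetrically trimmed least squares estimation for Tobit models, Econometrica 54 (1986).
\bibitem{Saul} L.~K. Saul, A nonlinear matrix decomposition for mining the zeros of sparse data, SIAM J. Math. Data Sci. 4 (2022).
\bibitem{Seraghiti} G.~Seraghiti, A.~Awari, A.~Vandaele, M.~Porcelli, N.~Gillis, Accelerated algorithms for nonlinear matrix decomposition with the ReLU function, arXiv:2305.08687.
\bibitem{ST} D.~A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004).
\bibitem{SBJ} A.~Sportisse, C.~Boyer, J.~Josse, Estimation and imputation in probabilistic principal component analysis with missing not at random data, NeurIPS, 2020.
\bibitem{WDS} S.~Wu, A.~G. Dimakis, S.~Sanghavi, Learning distributions generated by one-layer ReLU networks, NeurIPS, 2019.
\end{thebibliography}

\appendix

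\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We show that each case fails with probability $O(\delta)$. Rescaling $\delta$ then gives the theorem.

\paragraph{Cases 1 and 2}
Since $\E\norm W_F^2\le m(1+r)\le m^2$, we have $\norm W_F^2\le m^2/\delta$ with probability at least $1-\delta$. On this event $\E x_i^2\le M:=K(1+m^2/\delta)$ for all $i$, and $\norm C\le2m\sqrt M$.

Let $\beta$ be the fraction of replaced samples, and let $\hat C$ denote the matrix before its diagonal is changed. Clipping moves the mean of each entry by at most $2M/R$. The adversary moves each entry by at most $4\beta R$. On the clean sample, each entry has variance at most $4M/n$. By Markov's inequality for the squared Frobenius norm, with probability at least $1-\delta$,
\begin{equation}\label{eq:est}
\Delta:=\norm{\hat C-C}\le2m\left(\frac MR+2\beta R+\sqrt{\frac M{n\delta}}\right).
\end{equation}

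Apply Lemma~\ref{lem:minor} with failure probability $\delta/(2m+1)$ to the set $[r]$ and, if $m\ge2r+1$, to all the sets $I_k$ and $J_k$. With probability at least $1-\delta$, the corresponding square submatrices of $W$ and $\Gamma$ all have least singular value at least some inverse polynomial $\lambda$. In particular, $C^*:=W\Gamma^\top$ has column space $L$, and $\lambda_r(C^*)\ge\lambda^2$.

Let $\tilde C$ be the matrix whose singular vectors define $L_0$. If $m\le2r$, we are in Case 1, so $C=C^*$ by Lemma~\ref{lem:id} and $\norm{\tilde C-C^*}=\Delta$. If $m\ge2r+1$, Lemma~\ref{lem:id} shows that $C$ and $C^*$ agree off the diagonal. With $I=I_k$ and $J=J_k$,
\[
C_{kJ}(C_{IJ})^{-1}C_{Ik}=w_k^\top\Gamma_J^\top(W_I\Gamma_J^\top)^{-1}W_Ig_k=w_k^\top g_k=C^*_{kk}.
\]
If $\Delta\le\lambda^2/2$, then $\norm{(\hat C_{IJ})^{-1}}\le2\lambda^{-2}$ and $\norm{(\hat C_{IJ})^{-1}-(C_{IJ})^{-1}}\le2\lambda^{-4}\Delta$. Since $\norm C$ is polynomial, in both situations $\norm{\tilde C-C^*}\le\Lambda_1\Delta$ for a polynomial $\Lambda_1\ge1$.

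As $C^*$ has rank $r$, we have $\norm{(I-P_{L_0})\tilde C}\le\norm{\tilde C-C^*}$. Therefore
\begin{equation}\label{eq:wedin}
d(L_0,L)\le\frac{\norm{(I-P_{L_0})C^*}}{\lambda_r(C^*)}\le\frac{2\norm{\tilde C-C^*}}{\lambda_r(C^*)} .
\end{equation}
It thus suffices to have $\Delta\le\epsilon/\Lambda_2$, where $\Lambda_2=2\Lambda_1/\lambda^2$. Take $R=6mM\Lambda_2/\epsilon$. Then \eqref{eq:est} gives this bound whenever $\beta\le\epsilon^2/\Lambda$ and $n\ge\Lambda/\epsilon^2$, for a large enough polynomial $\Lambda$.

\paragraph{Case 3}
Let $\rho$ be given by Lemma~\ref{lem:gap}, and fix a $W$ for which that lemma holds. The expression inside the expectation in \eqref{eq:gap} is a random quadratic form in $H$, on a space of dimension at most $m^2$. Its operator norm is at most $\rho^{-2}$, so its Frobenius norm is at most $m\rho^{-2}$. By Markov's inequality, its sample average is within $\rho^2$ of its mean in operator norm, except with probability $m^2\rho^{-8}/n\le\delta$.

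Write $y^j=Wz^j/\norm{\sigma(Wz^j)}$, where $z^j$ is the hidden input of the $j$-th sample. We obtain
\begin{equation}\label{eq:emp}
\frac1n\sum_{j:\ \kappa_{\Omega_j}(L)\ge3\rho}\dist\big((Hy^j)_{\Omega_j},L_{\Omega_j}\big)^2\ge\rho^2\norm H_F^2
\quad\text{for all $H$ tangent at $L$.}
\end{equation}
Case 1 with $\epsilon=\rho^3/32$ gives $d(L_0,L)\le\rho^3/32$ from polynomially many samples. Put $q_t=8\,d(L_t,L)/\rho^3$, so that $q_0\le1/4$. Lemma~\ref{lem:rec} is deterministic, so it applies although both stages use the same sample. By induction it gives $q_{t+1}\le q_t^2$. Hence $d(L_t,L)\le q_t\le4^{-2^t}$. \qed

\section{Lemmas for the first stage}\label{app:first}

We use two elementary facts. A Gaussian variable with standard deviation at least $1/K$ lies in a given interval of length $2u$ with probability at most $Ku$. Also, if every row of an $r\times r$ matrix is at distance at least $u$ from the span of the other rows, then its least singular value is at least $u/\sqrt r$. The second fact holds because the columns of the inverse have norms equal to the reciprocals of these distances.

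\begin{lemma}\label{lem:anti}
Under Assumption~\ref{a:spread}, there is an inverse polynomial $u$ such that $\Pr(|\theta^\top g_j|\le u)\le\delta$ for every $j$ and every fixed unit vector $\theta$.
\end{lemma}

\begin{proof}
Write $w_j=w_\perp+a\theta$ with $w_\perp\perp\theta$. The coefficient $a$ is Gaussian with standard deviation $\tau$ and is independent of $w_\perp$. Put $B=\sqrt{4m/\delta}$ and $b=\delta/(4K)$. Except with probability $\delta/2$, we have $\norm{w_j}\le B$ and $\norm{w_\perp}\ge b$.

Fix $w_\perp$ with $\ell:=\norm{w_\perp}\in[b,B]$. Let $\zeta_1=\theta^\top z$ and $\zeta_2=w_\perp^\top z/\ell$. Then
\[
\theta^\top g_j=\psi(a):=\E\big[\zeta_1\sign(a\zeta_1+\ell\zeta_2+e_j)\big].
\]
The integrand is nondecreasing in $a$. For $-B\le a<a'\le B$, it increases by $2\zeta_1$ between $a$ and $a'$ on the event
\[
\zeta_1>0,\qquad-a'\zeta_1<\ell\zeta_2+e_j<-a\zeta_1 .
\]
Restrict further to $|e_j|\le b/(4K)$, which has probability at least $b/(4K^2)$, and to $\zeta_1<c_0:=b/(4KB)$. Given $e_j$ and $\zeta_1$, the allowed values of $\zeta_2$ form an interval of length at least $(a'-a)\zeta_1/B$. They satisfy $|\zeta_2|\le1/(2K)$, so $(\zeta_1,\zeta_2)$ stays in the disc of radius $1/K$. Assumption~\ref{a:spread} gives
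\[
\psi(a')-\psi(a)\ge\frac b{4K^2}\cdot\frac1K\int_0^{c_0}\frac{2\zeta^2(a'-a)}B\,d\zeta=\vartheta\,(a'-a),
\qquad\vartheta:=\frac{b\,c_0^3}{6K^3B}.
\]
So the set of $a\in[-B,B]$ with $|\psi(a)|\le u$ lies in an interval of length $2u/\vartheta$. Its probability is at most $Ku/\vartheta$, and we take $u=\vartheta\delta/(2K)$.
\end{proof}

\begin{lemma}\label{lem:minor}
Under Assumption~\ref{a:spread}, there is an inverse polynomial $\lambda$ with the following property. For each fixed $I\subseteq[m]$ of size $r$, with probability at least $1-\delta$, both $\lambda_r(W_I)\ge\lambda$ and $\lambda_r(\Gamma_I)\ge\lambda$.
\end{lemma}

\begin{proof}
The row $g_j$ depends only on $w_j$, so the rows of $\Gamma_I$ are independent. Condition on all rows but one, and choose a unit vector $\theta$ orthogonal to them. By Lemma~\ref{lem:anti}, the remaining row is at inverse polynomial distance from their span, except with probability $\delta/(2r)$. The same holds for $W_I$ by the first fact above. A union bound and the second fact finish the proof.
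\end{proof}

\section{The local bound at width $2r+1$}\label{app:gap}

We use two published results.
\begin{itemize}
\item[(F1)] (Caffarelli \cite{Caf}; see also \cite{FGP}.) If a probability measure on $\R^r$ has a density of the form $f(z)\exp(-\norm z^2/(2a^2))$ with $f$ log-concave, then the Brenier map from $\mathcal N(0,I)$ to this measure is $a$-Lipschitz.
\item[(F2)] (Lov\'asz and Vempala \cite[Theorem 5.14]{LV}.) An isotropic log-concave density $f$ on $\R^k$ satisfies $f(v)\ge2^{-k}f(0)$ for $\norm v\le1/9$. Moreover, $f(0)$ lies between two positive constants that depend only on $k$.
\end{itemize}
Marginals of log-concave measures are log-concave, and an even log-concave density is largest at the origin.

\begin{lemma}\label{lem:lc}
Let $\mu$ be as in Assumption~\ref{a:lc}.
\begin{enumerate}
\item[(a)] There is an odd $\sqrt{rK}$-Lipschitz map $T:\R^r\to\R^r$ that sends $\mathcal N(0,I)$ to a measure bounded by $2\mu$.
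\item[(b)] The moments $\E_\mu\norm z^{-1}$ and $\E_\mu\norm z^{-5/2}$ are polynomial.
\item[(c)] If $\norm b\le1/(9\sqrt K)$ and $0<\alpha\le1/(2r)$, then $z\mapsto(1-\alpha)z+\alpha b$ sends $\mu$ to a measure bounded by $3\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be the density of $\mu$ and $\Sigma$ its covariance.

(a) Normalize $f(z)\exp(-\norm z^2/(2rK))$ to a probability density. By Jensen's inequality the normalizing integral is at least $e^{-1/2}$, so the new density is at most $2f$. Let $T$ be the map from (F1). Both measures are symmetric, so $g\mapsto-T(-g)$ is also a Brenier map between them. By uniqueness, $T$ is odd.

(b) If $\norm z\le u$, then $\norm{\Sigma^{-1/2}z}\le\sqrt Ku$. Since $r\ge3$, we can apply (F2) to a three-dimensional marginal of $\Sigma^{-1/2}z$. This gives $\mu(\norm z\le u)=O((\sqrt Ku)^3)$, and integration gives the claim.

(c) Applying (F2) to $\Sigma^{-1/2}z$ gives $f(b)\ge2^{-r}f(0)\ge2^{-r}f(z)$ for all $z$. For $z'=(1-\alpha)z+\alpha b$, log-concavity yields
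\[
f(z')\ge f(z)^{1-\alpha}f(b)^\alpha\ge2^{-r\alpha}f(z)\ge f(z)/\sqrt2 .
\]
The image measure has density $(1-\alpha)^{-r}f(z)\le2f(z)\le3f(z')$ at $z'$.
\end{proof}

\begin{lemma}\label{lem:sphere}
Take a centrally symmetric triangulation of the two-dimensional sphere. Label its vertices heavy or light, so that antipodal vertices get opposite labels. Then there is an edge $pq$, with $p$ heavy and $q$ light, such that $p$ is joined to $-q$ by a path of heavy vertices.
\end{lemma}

\begin{proof}
Call an edge mixed if its ends have different labels. Each triangle has zero or two mixed edges. In the latter case, join their midpoints. Every edge lies in two triangles, so these segments form some number $k$ of disjoint simple closed curves. By the Jordan curve theorem, they cut the sphere into $k+1$ regions.

Each region contains vertices, all with the same label. The antipodal map pairs the heavy regions with the light ones, so $k$ is odd. The antipodal map also acts as an involution on the $k$ curves, and hence maps one of them to itself.

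Let this curve cross the edge $pq$, with $p$ heavy. It also crosses the antipodal edge, whose heavy end is $-q$. Successive edges crossed by the curve lie in a common triangle, so their heavy ends are equal or adjacent. These heavy ends form the required path.
\end{proof}

For $z\in\R^r$, write $\Omega(z)=\{i:w_i^\top z>0\}$.

\begin{lemma}\label{lem:gap}
Suppose that $m\ge2r+1$ and that Assumption~\ref{a:lc} holds. There is an inverse polynomial $\rho\le1$, depending only on $m,K,\delta$, such that with probability at least $1-\delta$ over $W$, every $H$ tangent at $L$ satisfies
\begin{equation}\label{eq:gap}
\E_{z\sim\nu}\left[\mathbf 1\{\kappa_{\Omega(z)}(L)\ge3\rho\}\,
\frac{\dist\big((HWz)_{\Omega(z)},L_{\Omega(z)}\big)^2}{\norm{\sigma(Wz)}^2}\right]\ge2\rho^2\norm H_F^2 .
\end{equation}
The integrand is taken to be zero when the indicator vanishes.
\end{lemma}

\begin{proof}
\emph{Step 1: a random sphere of inputs.}
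We choose a polynomial $B\ge1$ and inverse polynomials $\eta,\gamma\le1$, in this order. Subdividing an octahedron and projecting radially gives a centrally symmetric triangulation of the unit sphere in $\R^3$. We take one whose adjacent vertices are at distance at most $\eta$, and whose vertices and edges number $N=O(\eta^{-2})$ in total.

Let $G\in\R^{r\times3}$ be a standard Gaussian matrix independent of $W$. With $T$ from Lemma~\ref{lem:lc}, put $z_p=T(Gp)$ and $\Omega_p=\Omega(z_p)$ for each vertex $p$. Then $z_{-p}=-z_p$, and the law of $z_p$ is bounded by $2\mu$. Let $\mathcal E$ be the event that all of the following hold.
\begin{itemize}
\item[(E1)] $\norm W_F\le B$ and $\sqrt{rK}\norm G\le B$.
\item[(E2)] For each $p$, at most two indices $i$ satisfy $|w_i^\top z_p|\le B^2\eta$.
\item[(E3)] $|w_i^\top z_p|\ge\gamma$ for all $i$ and $p$.
\item[(E4)] $\lambda_r(W_{[r]})\ge\gamma$. Moreover, $\lambda_r(W_{\Omega_p\cap\Omega_q})\ge\gamma$ whenever $p$ and $q$ are equal or adjacent and $|\Omega_p\cap\Omega_q|\ge r$.
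\end{itemize}
We make each condition fail with probability at most $\delta/8$. For (E1), Markov's inequality gives a suitable $B$.

Given $G$, the variables $w_i^\top z_p$ are independent over $i$ and have standard deviation at least $\norm{z_p}/K$. Since $\min(1,u)^3\le u^{5/2}$, condition (E2) fails with probability at most
\[
Nm^3(KB^2\eta)^{5/2}\cdot2\,\E_\mu\norm z^{-5/2}.
\]
This is $\eta^{1/2}$ times a polynomial that does not depend on $\eta$, so an inverse polynomial $\eta$ suffices. Likewise, (E3) fails with probability at most $2NmK\gamma\,\E_\mu\norm z^{-1}$.

For (E4), condition on $G$, fix $p$ and $q$, and let $J=\Omega_p\cap\Omega_q$. For $i\in[m]$, let $V_i$ be the span of the rows indexed by the first $r-1$ elements of $J\setminus\{i\}$, or by all its elements if there are fewer. The proper subspace $V_i$ does not depend on $w_i$. Hence $\dist(w_i,V_i)\ge\sqrt r\gamma$ for all $i$, except with probability $mK\sqrt r\gamma$.

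If $|J|\ge r$ and $i$ is among the first $r$ elements of $J$, then $V_i$ is spanned by the other $r-1$ of these rows. So $\lambda_r(W_J)\ge\gamma$, by the second fact in \ref{app:first}. The same argument applies to $J=[r]$. Thus (E4) fails with probability at most $(N+1)mK\sqrt r\gamma$, and an inverse polynomial $\gamma$ serves for both (E3) and (E4).

We now have $\Pr(\mathcal E)\ge1-\delta/2$. By Markov's inequality, $\Pr(\mathcal E\mid W)\ge1/2$ with probability at least $1-\delta$ over $W$. Fix such a $W$. It satisfies $\norm W_F\le B$ and $\lambda_r(W)\ge\lambda_r(W_{[r]})\ge\gamma$.

\emph{Step 2: reduction to a single vector.}
Fix a nonzero $H$ tangent at $L$, scaled so that $\norm{HW}=1$. Since $H=HP_L$, we have $\norm H_F\le\sqrt m/\gamma$. Choose a unit vector $a$ such that $h=HWa$ has norm $1$, and note that $h\perp L$. Put
\[
D(z)=\dist\big((HWz)_{\Omega(z)},L_{\Omega(z)}\big),\qquad
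\alpha=\frac\gamma{2mB},\qquad
\xi=\frac{\alpha\gamma^2}{300\sqrt{mK}\,B^2N}.
\]
Call $z$ \emph{informative} if $\norm z\le B$, $\lambda_r(W_{\Omega(z)})\ge\gamma$ and $D(z)>\xi$. We claim that
\begin{equation}\label{eq:inf}
\mu(\text{informative points})\ge\frac1{16N}.
\end{equation}

Suppose not. Let $b=a/(9\sqrt K)$ and $z_p'=(1-\alpha)z_p+\alpha b$. By Lemma~\ref{lem:lc}, the law of $z'_p$ is bounded by $6\mu$. So the probability that some $z_p$ or $z'_p$ is informative is less than $8N/(16N)=1/2$. We can therefore fix a $G$ for which $\mathcal E$ holds and none of these points is informative.

By (E1), the points $z_p$ and $z'_p$ have norm at most $B$. By (E3) and the choice of $\alpha$, we have $\Omega(z'_p)=\Omega_p$. If $|\Omega_p|\ge r$, then (E4) forces $D(z_p)\le\xi$ and $D(z'_p)\le\xi$. Since $z'_p-(1-\alpha)z_p=\alpha b$, there is then a vector $v_p\in\R^r$ with
\begin{equation}\label{eq:local}
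\norm{(h-Wv_p)_{\Omega_p}}\le\xi_1:=18\sqrt K\,\xi/\alpha .
\end{equation}

\emph{Step 3: gluing along a path.}
If $p$ and $q$ are adjacent, then $|w_i^\top(z_p-z_q)|\le B^2\eta$ for all $i$, by (E1). So (E2) gives
\begin{equation}\label{eq:two}
|\Omega_p\,\triangle\,\Omega_q|\le2 .
\end{equation}
Fix $k\in\{2r+1,\dots,m\}$ and let $S=[2r]\cup\{k\}$. Call $p$ heavy if $|\Omega_p\cap S|\ge r+1$, and light otherwise. By (E3), $\Omega_{-p}$ is the complement of $\Omega_p$. As $|S|=2r+1$, antipodal vertices get opposite labels.

If $p$ and $p'$ are adjacent heavy vertices, then $|\Omega_p\cap\Omega_{p'}|\ge r$ by \eqref{eq:two}. Hence $\norm{v_p-v_{p'}}\le2\xi_1/\gamma$, by (E4) and \eqref{eq:local}. For the edge $pq$ given by Lemma~\ref{lem:sphere}, summing along a simple heavy path gives
\[
\norm{v_p-v_{-q}}\le2N\xi_1/\gamma .
\]

The set $\Omega_p\cap S$ is larger than $\Omega_q\cap S$. If the second set had an element outside the first, their symmetric difference would have at least three elements, contradicting \eqref{eq:two}. Hence $\Omega_q\cap S\subseteq\Omega_p$, which means that $S\subseteq\Omega_p\cup\Omega_{-q}$. Setting $u_k=v_p$, we get
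\[
\norm{(h-Wu_k)_S}\le2\xi_1+2BN\xi_1/\gamma\le\xi_2:=4BN\xi_1/\gamma .
\]

This holds for every $k$, and each set $S$ contains $[r]$. So $\norm{u_k-u_m}\le2\xi_2/\gamma$ by (E4), and every coordinate of $h-Wu_m$ is at most $3B\xi_2/\gamma$ in absolute value. Therefore
\[
\dist(h,L)\le\frac{3\sqrt m\,B\,\xi_2}\gamma=\frac{216\sqrt{mK}\,B^2N\xi}{\alpha\gamma^2}<1 .
\]
This is impossible, because $h$ is a unit vector orthogonal to $L$. The claim \eqref{eq:inf} follows.

\emph{Step 4: conclusion.}
An informative $z$ satisfies $\kappa_{\Omega(z)}(L)\ge\gamma/B$ and $\norm{\sigma(Wz)}\le B^2$. If $3\rho\le\gamma/B$, then \eqref{eq:inf} and $\nu\ge\mu/K$ show that the left-hand side of \eqref{eq:gap} is at least
\[
\frac{\xi^2}{16NKB^4}\ge\frac{\xi^2\gamma^2}{16mNKB^4}\,\norm H_F^2 .
\]
The parameters $B,N,\gamma,\xi$ depend only on $m,K,\delta$, so an inverse polynomial $\rho$ meets both requirements.
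\end{proof}

\section{The recursion for the second stage}\label{app:rec}

\begin{lemma}\label{lem:rec}
Suppose that the samples are noiseless, that \eqref{eq:emp} holds with $\rho\le1$, and that both $d(L_0,L)$ and $d:=d(L_t,L)$ are at most $\rho^3/32$. Then $d(L_{t+1},L)\le8d^2/\rho^3$.
\end{lemma}

\begin{proof}
Projecting unit vectors of one subspace onto the other shows that $|\kappa_\Omega(L')-\kappa_\Omega(L)|\le2d(L',L)$ for all $L'$ and $\Omega$. Hence $\mathcal J$ contains every index that appears in \eqref{eq:emp}. Also, each $j\in\mathcal J$ satisfies $\kappa_{\Omega_j}(L)\ge\rho$ and $\kappa_{\Omega_j}(L_t)\ge\rho/2$.

Write $P=P_L$ and $P'=P_{L_t}$. Fix $j\in\mathcal J$ and drop it from the notation. Let $\Pi$ and $\Pi'$ be the projectors in $\R^\Omega$ onto the orthogonal complements of $L_\Omega$ and $(L_t)_\Omega$. Both of these subspaces have dimension $r$. Each unit vector of $L_\Omega$ is the restriction of a vector in $L$ of norm at most $1/\rho$. Therefore
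\[
\norm{\Pi-\Pi'}\le d/\rho .
\]
The vector $y=y^j$ lies in $L$ and agrees on $\Omega$ with the unit vector $x$, so $\norm y\le1/\rho$. The vector $\hat y-P'y$ lies in $L_t$, and its restriction to $\Omega$ is the projection of $(y-P'y)_\Omega$ onto $(L_t)_\Omega$. Hence
\begin{equation}\label{eq:yhat}
\norm{\hat y-P'y}\le2d/\rho^2,\qquad\norm{\hat y-y}\le3d/\rho^2 .
\end{equation}

Define two seminorms on $\R^{m\times m}$ by
\[
Q(H)^2=\frac1n\sum_{j\in\mathcal J}\norm{\Pi_j(Hy^j)_{\Omega_j}}^2,\qquad
Q'(H)^2=\frac1n\sum_{j\in\mathcal J}\norm{\Pi'_j(H\hat y^j)_{\Omega_j}}^2 .
\]
The bounds above give $|Q(H)-Q'(H)|\le4d\norm H/\rho^2$. Moreover, $Q(H)=Q((I-P)HP)$, because $y^j\in L$ and $\Pi_j$ annihilates $L_{\Omega_j}$. If $H$ is tangent at $L_t$, then $\norm{(I-P)HP}_F\ge(1-2d)\norm H_F$. For such $H$, inequality \eqref{eq:emp} gives
\begin{equation}\label{eq:Q}
Q'(H)\ge\Big(\rho(1-2d)-\frac{4d}{\rho^2}\Big)\norm H_F\ge\frac\rho2\norm H_F .
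\end{equation}

Since $d\le1/2$, the subspace $L$ is a graph over $L_t$. That is, there is a matrix $H^*$ tangent at $L_t$, with $\norm{H^*}\le2d$, such that $y=P'y+H^*P'y$ for all $y\in L$. By \eqref{eq:yhat}, the residual of $H^*$ on each sample satisfies
\[
\norm{\Pi'(x-H^*\hat y)_\Omega}=\norm{\Pi'\big(H^*(P'y-\hat y)\big)_\Omega}\le4d^2/\rho^2 .
\]
The least squares fit is an orthogonal projection, so $Q'(\hat H-H^*)\le4d^2/\rho^2$. By \eqref{eq:Q}, we get $\norm{\hat H-H^*}_F\le8d^2/\rho^3$.

Finally, $L_{t+1}$ has dimension $r$, and every unit vector $y\in L$ is within $\norm{\hat H-H^*}$ of $(I+\hat H)P'y\in L_{t+1}$. This proves the lemma.
\end{proof}

\end{document}
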